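# Attracting Saddle Branches of Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Luo showed that a positive-loss critical point of a two-layer network is a saddle whenever one of its output weights vanishes. We show that this result cannot be strengthened to say that training avoids these saddle branches. Fix a standard analytic activation, an input dimension $d\ge3$, a width $m\ge2$, and any initialization law with a density. We construct samples on which gradient flow and small-step gradient descent converge to a point of a saddle branch with probability arbitrarily close to one. The number of vanishing neurons and the way the other neurons merge can be prescribed exactly, provided one neuron stays unmerged.

## 1 Introduction

One explanation for the benefit of width is that extra neurons turn local minima into saddles. This explanation has a geometric part, which says that the saddles exist, and a dynamical part, which says that training does not end at them.

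The geometric part is well understood. Zhang, Zhang and Luo [1] divide the critical set of a two-layer network into branches $\mathcal C^{r,l}$, where $r$ counts distinct effective features and $l$ counts vanishing output weights. They prove that the branches with $l>0$ consist of saddles. These saddles need not have a negative Hessian eigenvalue, so the usual avoidance theorems do not apply. Their effect on gradient dynamics is left open in [1] and again in [2].

In this paper we show that the dynamical part can fail almost completely. Our contributions are as follows.

- **(a)** Every saddle branch with $r\ge2$, and also the branch $\mathcal C^{1,m-1}$, is the destination of training with probability at least $1-\varepsilon$ for suitable samples. The initialization law is fixed before the samples are chosen and may be, for example, any Gaussian.
- **(b)** When $r\ge 2$, the same samples make saddle branches attract an open set at every larger width, including widths far above the sample size.
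- **(c)** We introduce two constructions. A *valley* sends output weights to zero without letting them change sign. A *gate* uses the interaction between neurons to count them and send each to a prescribed place.

## 2 Related Works

**Saddles created by widening.** Embeddings of critical points into wider networks go back to Fukumizu and Amari [3] and were developed into the Embedding Principle [4]. Petzka and Sminchisescu [5] study regions of local minima that can be left along paths of non-increasing loss. Ding, Li and Sun [6] classify the minima and saddles obtained by splitting a neuron. Like [1, 2], these works establish that descent paths exist. They do not determine whether gradient dynamics follows them.

**Avoidance of saddles.** Small-step gradient descent almost surely avoids strict saddles [7, 8]. Achour, Hryniewicz and Westdickenberg [9] extend this, for gradient flow, to a class of non-strict saddles. Cooper [10] notes that the saddle of $x^3+y^3$ attracts a quadrant, and asks which degenerate critical points of network losses can be attracting. Convergence to non-strict saddles of a two-neuron ReLU model with fixed output weights is illustrated in [11]. We know of no published proof that a saddle branch of a smooth network attracts a set of positive measure.

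**Constructions of hard instances.** Labels are chosen to prescribe derivatives at a critical point in [2, 12], and we use the same idea. Holzmüller and Steinwart [13] obtain high-probability failure for ReLU networks, caused by bad local minima. Du et al. [14] guide gradient descent through tubes in a freely designed objective to delay its escape from strict saddles. We also use tubes, but the labels control only one function of a single neuron's weights, shared by all neurons. The decomposition of the loss into a kernel and a potential is standard in mean-field theory [15]. We pass to finite samples with the averaging theorem of Seymour and Zaslavsky [16].

## 3 Main Results

### 3.1 Preliminaries

We use the model and loss of [1]:
$$g_m(\theta,x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad R(g_m,\theta)=\sum_{i=1}^n\big(g_m(\theta,x_i)-y_i\big)^2,$$
where $\theta=(a_k,w_k)_{k=1}^m\in\mathbb R^{(d+1)m}$. Throughout, $d\ge3$, and $w^1$ is the first coordinate of $w$. A *saddle* is a critical point that is neither a local minimum nor a local maximum.

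Let $P$ be a partition with block sizes $m_1,\dots,m_r$, and let $m=\sum_j m_j+l$. Up to permutation of neurons, the branch $\mathcal C_P^{r,l}$ consists of the positive-loss critical points with two properties. Exactly $l$ output weights vanish. The other neurons form $r$ groups of sizes $m_j$, with proportional features within a group and independent features across groups. The union over $P$ is $\mathcal C^{r,l}$.

**Assumption 3.1.** The activation $\sigma$ is analytic, $\sigma'(0)\neq0$, the function $\sigma(z)^2+\sigma(-z)^2$ is not constant, and one of the following holds.

- (i) $\sigma^{(j)}(0)\ne0$ for all even $j\ge2$. Examples are exp, softplus, GELU and SiLU.
- (ii) $\sigma^{(j)}(0)\ne0$ for all odd $j$, and $\sigma(0)\neq0$. An example is the logistic sigmoid.
- (iii) $\sigma^{(j)}(0)\ne0$ for all odd $j$, and $\sigma$ is odd. Examples are tanh, erf, arctan and sine.

Let $\nu$ be the uniform law on the closed unit ball, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. Put $\phi(w)=(x\mapsto\sigma(w\cdot x))$ and $K(w,w')=\langle\phi(w),\phi(w')\rangle$. A function $h$ on an open subset of $\mathbb R^d$, called a *potential*, defines the loss
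$$\mathcal L_h(\theta)=\frac12\sum_{k,k'}a_ka_{k'}K(w_k,w_{k'})-\sum_k a_kh(w_k).\tag{1}$$
Up to an additive constant, $R/(2n)$ has this form with $K$ and $h$ replaced by
$$K_n(w,w')=\frac1n\sum_i\sigma(w\cdot x_i)\sigma(w'\cdot x_i),\qquad h_n(w)=\frac1n\sum_i y_i\sigma(w\cdot x_i).$$

For $\rho>0$, let $\Omega_\sigma=\{w^1>-\rho\}\setminus\{0\}$ in cases (i) and (ii), and $\Omega_\sigma=\{w^1>0\}$ in case (iii). A potential is *admissible* if it is smooth on an open set $\Omega\subset\Omega_\sigma$ and agrees with an affine function on $\Omega\cap\{w^1<\rho\}$.

**Lemma 3.1 (realization of potentials).** *Let $h$ be admissible, $S\subset\Omega$ compact, $\{p_j\}\subset S$ finite, and $\beta>0$. There are samples for which all derivatives of orders $0,\dots,8$ of $K_n-K$ and $h_n-h$ are bounded by $\beta$ on $S\times S$ and $S$, and vanish at the points $(p_i,p_j)$ and $p_j$, respectively. The inputs lie in the unit ball.*

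*Moreover, the functions $\phi(p),\partial_1\phi(p),\dots,\partial_d\phi(p)$, taken over all $p$ with $p^1>0$, are linearly independent.*

All proofs are given in the Appendix.

### 3.2 Illustration of Main Results

We first describe the mechanism informally. The proofs do not rely on this description.

Near a non-strict point of a saddle branch, a vanishing neuron typically contributes a term like $\frac12au^2$, where $u$ is the displacement of its input weight. The gradient flow of this term conserves $u^2-2a^2$, so only a null set reaches the origin. Now couple $a$ to a coordinate $z$ of another neuron:
$$f(a,u,z)=\tfrac12(a-z)^2+\tfrac12au^2+\alpha z^6 .$$
The origin is still a saddle. For $\alpha=0$, the half-line $\{a=z>0,\ u=0\}$ is a valley of local minima ending at this saddle. A small $\alpha>0$ makes nearby trajectories slide down the valley, with $a\approx z$ of order $t^{-1/4}$. The weight $a$ stays positive and is not integrable, so $\dot u=-au$ forces $u\to0$.

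To use such a trap with high probability, we must deliver exactly one neuron to each place where an output weight is to vanish. Independent, identically distributed neurons would give random occupation numbers. We therefore lead all neurons through one small flat region, which they reach at different times. Each neuron that passes changes the residual, and this change deflects the next neuron onto a different route.

**Theorem 3.1 (high-probability attraction, informal).** *For any width $m\ge2$ and any initialization law with a density, there are samples on which training almost always converges to a prescribed saddle branch. Any partition with a block of size one can be prescribed.*

**Theorem 3.2 (attraction at all widths, informal).** *There is a single sample set on which saddle branches attract an open set at every width $m\ge3$.*

## 4 Valley and Gate Potentials

Fix $\rho>0$, integers $r,l\ge1$, and block sizes $m_1,\dots,m_r$ with $m_1=1$. We use $r+l$ *sites*. A site $j\le r$ is effective. A site $j>r$ is ineffective, and for it we set $m_j=1$.

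### 4.1 The Valley

**Lemma 4.1 (valley floor).** *There are a unit vector $v$, points $p_1,\dots,p_{r+l}$, numbers $z_0,z_1>0$, and a smooth map $\bar B:J=[-2z_1,z_0+2z_1]\to\mathbb R^{r+l}$ with the following properties. Write $\phi_1(z)=\phi(p_1+zv)$, $\phi_j(z)=\phi(p_j)$ for $j\geq2$, and $\bar g=\sum_j\bar B_j\phi_j$.*

- *(a) The segment $p_1+Jv$ and the points $p_2,\dots,p_{r+l}$ are pairwise disjoint and lie in $\{w^1>9\rho\}$.*
- *(b) $\langle\bar g'(z),\phi_j(z)\rangle=0$ for all $j$ and $z$.*
- *(c) For $j\le r$, $\bar B_j>0$. For $j>r$, $\bar B_j(0)=0$ and $\bar B_j'>0$.*
- *(d) At $z=z_0$ we have $\langle\bar g,\phi_1'\rangle>0$, and there is $\lambda>0$ with $m_j\langle\bar g,\phi_j\rangle=\lambda\bar B_j$ for all $j$.*

Put $B^*=\bar B(0)$ and $g^*=\bar g(0)$. Assign neuron $k$ to a site $j(k)$, with $m_j$ neurons at site $j$ and $j(1)=1$. In this subsection we call the output weights $b_k$ and write
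$$w_1=p_1+zv+u_1\ \ (u_1\perp v),\qquad w_k=p_{j(k)}+u_k\ \ (k\ge2),$$
$$B_j=\sum_{j(k)=j}b_k,\qquad g=\sum_kb_k\phi(w_k),\qquad s=\min_kb_k .$$

Near the segment we use the potential $h^*=\langle g^*,\phi\rangle-\frac\kappa2|u|^2-T(z)$. Near the other sites we use the same formula without $T$. Here $\kappa$ is large and $T$ is still to be chosen. Then
$$E:=\mathcal L_{h^*}+\tfrac12\|g^*\|^2=\tfrac12\|g-g^*\|^2+\tfrac\kappa2\sum_kb_k|u_k|^2+b_1T(z).\tag{2}$$

We choose $T$ so as to prescribe the minimum of $E$ at each fixed $z$. Let $Q$ be a closed cube centered at $0$ with $\bar B(J)$ in its interior. The equations
$$u_k=-\kappa^{-1}\langle g-g^*,\nabla_u\phi(w_k)\rangle$$
imply $\nabla_uE=0$. By the implicit function theorem, for large $\kappa$ they have a solution $u_k=U_{j(k)}(B,z)$ on $Q\times J$. It satisfies $U(B^*,0)=0$, and $\kappa U$ is smooth in $(B,z,1/\kappa)$ up to $1/\kappa=0$.

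Substituting $U$ in (2) gives $\hat E(B,z)+B_1T(z)$. The function $\hat E$ is smooth in the same sense and equals $\frac12\|\sum_jB_j\phi_j(z)-g^*\|^2$ at $1/\kappa=0$. By Lemma 3.1, it is uniformly convex in $B$ for large $\kappa$. For a small number $\mathcal E$, consider the following equations in $(B,T)$:
$$\nabla_B\hat E+T e_1=0,\qquad \hat E+B_1T=\mathcal E .\tag{3}$$

At $\mathcal E=1/\kappa=0$ they are solved by $\bar B(z)$ and $\bar T(z)=-\langle\bar g-g^*,\phi_1\rangle$. Indeed, Lemma 4.1(b) gives
$$\langle\bar g-g^*,\phi_j\rangle=0\ \ (j\ge2),\qquad \bar T'=-\langle\bar g-g^*,\phi_1'\rangle.\tag{4}$$
This yields the first equation of (3). It also shows that $\hat E(\bar B,z)+\bar B_1\bar T$ has zero derivative, and this function vanishes at $z=0$.

At this solution, the Jacobian of (3) is block triangular with diagonal blocks $\nabla_B^2\hat E$ and $\bar B_1>0$. Hence (3) has a smooth solution $(\mathsf B,\mathsf T)(z,\mathcal E,1/\kappa)$, and $\partial_{\mathcal E}\mathsf T=1/\mathsf B_1$. For every large $\kappa$ it equals $(B^*,0)$ at $z=\mathcal E=0$.

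Fix $C_0$ such that $|\langle g-g^*,\nabla\phi(w)\rangle|\le C_0-1$ whenever $\sum_k|b_k|\le\max_Q|B|_1$ and $w,w_1,\dots,w_m$ lie within distance one of the sets in Lemma 4.1(a).

**Definition 4.1 (valley potential).** Let $\chi$ be smooth, nondecreasing and zero on $(-\infty,0]$, with $\chi'(1)>\max\bar B_1\cdot(C_0+\max|\bar T'|)$. For small $\alpha\ge0$ and $-2z_1<z<z_0+2/\kappa$, put
$$\mathcal E_\alpha(z)=\kappa^{-1}\chi(\kappa(z-z_0))+\alpha z^6,\qquad (B^\alpha,T_\alpha)(z)=(\mathsf B,\mathsf T)(z,\mathcal E_\alpha(z),1/\kappa).$$
Write $h_\alpha^*$ and $E_\alpha$ for $h^*$ and $E$ with $T=T_\alpha$. The *wells* are
$$D_1=\{|u|\le C_0/\kappa,\ -z_1\le z\le z_0+1/\kappa\},\qquad D_j=\{|w-p_j|\le C_0/\kappa\}\quad(j\ge2).$$
Finally, let $\mathcal D=\{b_k\ge0,\ w_k\in D_{j(k)}\text{ for all }k,\ B\in Q\}$.

In estimates for the valley, $c$ and $C$ are positive constants independent of $\kappa$, $\alpha$, and the parameters $\eta,\Lambda,\beta$ below.

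**Lemma 4.2 (valley estimates).** *For large $\kappa$ and small $\alpha$, the following hold on $\mathcal D$.*

- *(a) $E_\alpha-\mathcal E_\alpha(z)\ge c|B-B^\alpha(z)|^2+\frac12\sum_kb_k|u_k-U_{j(k)}|^2$.*
- *(b) $s^2\big(E_\alpha-\mathcal E_\alpha(z)+\mathcal E_\alpha'(z)^2\big)\le C|\nabla E_\alpha|^2$.*
- *(c) $\nabla_{w_k}E_\alpha=b_kf_k$, where $f_k=\langle g,\nabla\phi(w_k)\rangle-\nabla h^*_\alpha(w_k)$. The outward normal component of $f_k$ is at least $1$ on the face $|u_k|=C_0/\kappa$ and, for $k=1$, on the face $z=z_0+1/\kappa$.*

The network will have potential $\Lambda h^*_\alpha$ and output weights $a_k=\Lambda b_k$, with $\Lambda\geq1$. In the coordinates $(b,w)$, gradient flow becomes
$$\dot b=-\nabla_bE,\qquad \dot w=-\Lambda^2\nabla_wE,\tag{5}$$
and gradient descent becomes the Euler scheme for (5).

We call $\tilde E$ a *$\beta$-approximation* if it is obtained from $E_\alpha$ by changing $K$ and $h_\alpha^*$ in (1), keeping $K$ symmetric. The errors must satisfy the bounds of Lemma 3.1 on the wells and its vanishing conditions at the sites $p_j$.

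Let $\Delta$ be the largest difference $|b_k-b_{k'}|$ within a site, and let $4c_0=\min_{j\le r,\,z\in J}\bar B_j(z)/m_j$. Define
$$\mathcal H=\{(b,w)\in\mathcal D:\ s>0,\ \Delta\le c_0,\ E_0\le\eta s^4\},\qquad\mathcal H'=\mathcal H\cap\{\Delta\le c_0/2\}.$$
These sets narrow as the ineffective weights approach zero.

**Proposition 4.1 (trapping).** *Choose $\eta$ small, $\kappa$ large, $\Lambda$ large, $\alpha>0$ small and $\beta$ small, in this order. Let $\tilde E$ be a $\beta$-approximation. From every point of $\mathcal H'$, the flow (5) for $\tilde E$ converges, and so does its Euler scheme for all step sizes below a common threshold. The limit has $w_k=p_{j(k)}$, $B=B^*$, and $b_k\ge c_0$ at the effective sites.*

Put $W_1=D_1\cap\{z\ge z_0\}$ and $W_k=D_{j(k)}$ for $k\ge2$.

**Proposition 4.2 (entering the trap).** *Given $\eta$, the following hold for large $\kappa$.*

- *(a) $h_0^*>0$ on each $W_k$, and $\nabla h_0^*$ points strictly inward across every face of $W_k$.*
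- *(b) There is $t_0$ such that, for every $\Lambda\geq1$, the flow (5) for $E_0$ started with $w_k\in W_k$ and $0<b_k\le1/\kappa$ stays in $\mathcal D$ up to time $t_0$, and then lies in the interior of $\mathcal H'$.*

### 4.2 The Gate

The next result brings a random initialization to the starting set of Proposition 4.2(b).

**Proposition 4.3 (sorting).** *Fix $\kappa$ as in Proposition 4.2, a probability law $\mu$ with a density, and $\varepsilon>0$. Let $\mathcal K_0$ be a compact set of parameters on which $|a_k|<\rho$, $|w_k|<\rho$ and $w_k\in\Omega_\sigma\setminus\mathbb Re_1$ for all $k$.*

*There is a compact $\mathcal K\subset\mathcal K_0$ with $\mu(\mathcal K_0\setminus\mathcal K)\le\varepsilon$ such that, for every large $\Lambda$, some admissible potential $h$ has the following properties.*

- *(a) $h=\Lambda h_0^*$ near the wells.*
- *(b) At a common finite time, every gradient flow trajectory of $\mathcal L_h$ started in $\mathcal K$ satisfies, after a permutation of neurons, $w_k\in W_k$ and $0<a_k\le\Lambda/\kappa$ for all $k$.*

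## 5 Attraction to Saddle Branches

**Theorem 5.1 (high-probability attraction).** *Let $\sigma$ satisfy Assumption 3.1, and let $d\ge3$ and $r,l\ge1$. Let $P$ have block sizes $m_1,\dots,m_r$ with $m_1=1$, and put $m=\sum_jm_j+l$. Let $\mu$ be a probability law on $\mathbb R^{(d+1)m}$ with a density, and let $\varepsilon>0$.*

*There are finitely many samples, a point $\theta'\in\mathbb R^{(d+1)r}$, a set $\mathcal K$ with $\mu(\mathcal K)\ge1-\varepsilon$, and $\gamma_0>0$ such that the following hold.*

- *(a) $\theta'$ is a local minimum of $R(g_r,\cdot)$ with positive definite Hessian.*
- *(b) From every point of $\mathcal K$, gradient flow on $R(g_m,\cdot)$ converges, and so does gradient descent with any constant step size $\gamma\in(0,\gamma_0]$. The limit is a saddle, represents $g_r(\theta',\cdot)$, and lies in $\mathcal C_P^{r,l}$ up to permutation.*

**Remark 5.1.** For every $m\ge2$, the theorem covers $\mathcal C^{1,m-1}$ and all $\mathcal C^{r,l}$ with $r\ge2$, $l\ge1$ and $r+l\le m$. By (a), these saddles arise by widening a nondegenerate local minimum, which is the situation in which extra neurons are expected to help.

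**Remark 5.2.** The probability cannot be raised to one when $\mu$ has full support. The set where the loss is below its value at the saddle is open and nonempty, and gradient flow from this set cannot converge to the function $g_r(\theta',\cdot)$.

**Theorem 5.2 (attraction at all larger widths).** *Let $r\ge2$, and keep the samples constructed for Theorem 5.1. For every $m'\ge m$, there is a nonempty open set of initializations of $g_{m'}$ from which gradient flow, and gradient descent with sufficiently small steps, converge to saddles in $\mathcal C^{r,l}$.*

For $m'\ge n$ the loss has no spurious valleys [17]. Theorem 5.2 shows that saddle branches can attract even in this regime.

## 6 Conclusion

The saddle branches of [1] can capture almost all training runs, and the samples can select the branch together with the exact multiplicities of its neurons. Any theorem asserting that training avoids these branches with probability bounded away from zero must therefore restrict the samples.

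Our construction imposes finitely many equalities on the samples, so it makes no claim about generic data. It gives no useful bounds on the number of samples, the size of the labels or the step size. We also leave open the dimensions $d\le2$, partitions with no block of size one, and whether high-probability attraction can occur when $m\ge n$.

## References

1. L. Zhang, Y. Zhang, T. Luo. Geometry of critical sets and existence of saddle branches for two-layer neural networks. arXiv:2405.17501.
2. L. Zhang, Y. Zhang, T. Luo. Uncovering critical sets of deep neural networks via sample-independent critical lifting. arXiv:2505.13582.
3. K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13 (2000).
4. Y. Zhang, Z. Zhang, T. Luo, Z.-Q. J. Xu. Embedding principle of loss landscape of deep neural networks. NeurIPS 2021.
5. H. Petzka, C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486.
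6. T. Ding, D. Li, R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.
7. J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915.
8. I. Panageas, G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. arXiv:1605.00405.
9. E. M. Achour, U. L. Hryniewicz, M. Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.
10. Y. Cooper. The critical locus of overparameterized neural networks. arXiv:2005.04210.
11. B. Tinaz, C. Xie, M. Soltanolkotabi. When both layers learn: training dynamics of representing linear models via ReLU networks. arXiv:2606.04476.
12. T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.
13. D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. arXiv:2002.04861.
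14. S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412.
15. S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layers neural networks. arXiv:1804.06561.
16. P. D. Seymour, T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics* 52 (1984), 213–240.
17. L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.

## A Appendix

### Proof of Lemma 3.1

Let $V$ be the space of functions $w\mapsto\langle Y,\phi(w)\rangle$ with $Y$ a polynomial. Let $\overline V$ be its closure with respect to the derivatives of order at most $8$ on $S$. By density of polynomials, $\overline V$ contains these functions for all $Y\in L^2(\nu)$. Taking for $Y$ derivatives of an approximate identity at $0$ shows that $\overline V$ contains every monomial of degree $j$ whenever $\sigma^{(j)}(0)\ne0$.

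Near $S$, write $h$ as an affine function plus a smooth function $h_1$ on $\mathbb R^d$ supported in $\{w^1\ge\rho\}$. Then $h_1(-w)=0$ near $S$. Hence $h$ agrees near $S$ with a function of the following form.

- In case (i), it is a linear function plus $|w|^2$ times a smooth even function. Here we use $0\notin S$.
- In case (ii), it is a constant plus a smooth odd function.
- In case (iii), it is a smooth odd function, because $S\cap(-S)=\emptyset$.

Polynomial approximation and symmetrization give $h\in\overline V$.

The map sending a function to its $8$-jets at the $p_j$ has finite-dimensional image on $V$. This image is closed, so it contains the jets of $h$. Using a linear right inverse, we correct an approximation of $h$ by a small element of $V$. We obtain a polynomial $Y$ for which $\langle Y,\phi\rangle$ is within $\beta/2$ of $h$ and has exactly the same jets.

We now use the following theorem of [16]. *If $\nu$ is a probability measure of full support on a path-connected space, then for any finite family of continuous integrable functions there are points $x_1,\dots,x_n$ over which the average of each function equals its integral.*

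Apply it to the monomials in $x$ of degree at most $D$, and to the derivatives of order at most $8$ of $\sigma(w\cdot x)\sigma(w'\cdot x)$ and $Y(x)\sigma(w\cdot x)$ in $(w,w')$, evaluated at the $p_j$. Set $y_i=Y(x_i)$. The required jets then match exactly. As $D\to\infty$, the empirical measures converge weakly to $\nu$. By equicontinuity, $K_n\to K$ and $h_n\to\langle Y,\phi\rangle$ uniformly on compact sets, together with their derivatives. A large $D$ proves the first claim.

For the second claim, a linear relation gives a combination of point values and first derivatives that vanishes on $V$. Take $\rho$ smaller than the first coordinates of the points involved, and $\Omega=\{w^1>\rho\}$. Every smooth function on $\Omega$ is admissible, so the combination vanishes on all of them and is trivial. ∎

### Proof of Lemma 4.1

The function $t\mapsto\|\phi(te_1)\|^2$ is analytic. Its even Taylor coefficients are positive multiples of those of $\sigma^2$, so it is not constant. Choose $p\in\mathbb Re_1$ with $p^1>9\rho$, and $v=\pm e_1$, such that $\langle\phi(p),\partial_v\phi(p)\rangle>0$. We work in a small ball about $p$, inside $\{w^1>9\rho\}$, on which $K(w,w')$ and $\langle\phi(w),\partial_v\phi(w')\rangle$ are positive. Fix distinct points $p_2,\dots,p_r\neq p$ on the axis in this ball.

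First replace all ineffective sites by one site $0$, with $\phi_0=\phi(p)$ and $m_0=l$. Use the temporary coordinate $t$, with $\phi_1(t)=\phi(p+tv)$. Let $\sum_{j=0}^r\xi_j(t)\phi_j$ be the orthogonal projection of $\phi_1'$ onto the span of $\phi_0,\dots,\phi_r$. Property (b) is the linear equation
$$B_j'=-B_1\xi_j\qquad(0\le j\le r).$$

As $t\to0$, the vectors $\phi_0,(\phi_1-\phi_0)/t,\phi_2,\dots,\phi_r$ converge to independent vectors by Lemma 3.1. Also $\phi_1'=(\phi_1-\phi_0)/t+O(t)$. Hence
$$\xi_0=-1/t+O(1),\qquad\xi_1=1/t+O(1),\qquad\xi_j=O(t)\quad(j\ge2).$$

As initial value at $t=\delta$, take the Perron eigenvector of the positive matrix $(m_i\langle\phi_i,\phi_j\rangle)_{0\le i,j\le r}$, normalized by $B_1=1$. Then (d) holds at $t=\delta$. As $\delta\to0$, this vector tends to a positive vector with $B_0=l$, since row $0$ of the limit matrix is $l$ times row $1$.

Put $t=\delta\zeta$. As $\delta\to0$, in $C^1$ on $1/(l+2)\le\zeta\le2$,
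$$B_1\to1/\zeta,\qquad B_0\to l+1-1/\zeta,$$
and the other $B_j$ tend to positive constants. Fix a small $\delta$. On this interval $B_1,\dots,B_r$ are positive, and $B_0$ has positive derivative and an interior zero at some $t<\delta$.

If $l=1$, put $p_{r+1}=p$. Otherwise let $p_{r+1},\dots,p_{r+l}$ be equally spaced on a circle about $p$ parallel to the $(e_2,e_3)$-plane. Repeat the construction with $\phi_0$ replaced by the average of their features. For a small enough circle, the conclusions of the last paragraph persist by continuity.

Put $\bar B_j=B_j$ for $j\le r$ and $\bar B_j=B_0/l$ for $j>r$. The functions $\bar g$ and $\bar g'$, and the measure $\nu$, are invariant under rotation by $2\pi/l$ in that plane. So the inner products of $\bar g$ and $\bar g'$ with each ineffective feature equal those with $\phi_0$. This gives (b) and (d) for all sites.

Finally, let $z$ be $t$ minus the zero of $B_0$. Define $p_1$ accordingly, let $z_0$ correspond to $t=\delta$, and take $z_1$ small. ∎

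### Proof of Lemma 4.2

The Hessian of $E_\alpha$ in $u$, evaluated on a vector $(\xi_k)$, is
$$\Big\|\sum_kb_k\partial_{\xi_k}\phi(w_k)\Big\|^2+\sum_kb_k\Big(\kappa|\xi_k|^2+\langle g-g^*,\partial_{\xi_k}^2\phi(w_k)\rangle\Big)\ge\sum_kb_k|\xi_k|^2 .$$
The point $u=U$ is stationary and satisfies $|U_j|<C_0/\kappa$. The value there, $\bar E=\hat E+B_1T_\alpha$, is uniformly convex in $B$. By (3), it has minimum $\mathcal E_\alpha(z)$ at $B^\alpha(z)$. This proves (a).

The same convexity gives
$$s|u-U|\le|\nabla_uE_\alpha|,\qquad 2s(E_\alpha-\bar E)\le|\nabla_uE_\alpha|^2,$$
$$\bar E-\mathcal E_\alpha+|B-B^\alpha(z)|^2\le C|\nabla_B\bar E|^2 .$$
Since $\kappa|u_k|\le C_0$, the derivatives $\partial_{b_k}E_\alpha$ and $\partial_zE_\alpha$ are $C$-Lipschitz in $u$. At $u=U$ they equal $\partial_{B_{j(k)}}\bar E$ and $\partial_z\bar E$. Thus $s|\nabla\bar E|\le C|\nabla E_\alpha|$.

Moreover, $\mathcal E_\alpha'(z)=\partial_z\bar E(B^\alpha(z),z)$, and $\partial_z\bar E$ is $C$-Lipschitz in $B$ because $|T_\alpha'|\le C$. Hence $|\mathcal E_\alpha'|\le C|\nabla\bar E|$. Since $s\le C$, these inequalities prove (b).

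On the faces $|u_k|=C_0/\kappa$, (c) follows from the choice of $C_0$. On the face $z=z_0+1/\kappa$, it follows from $T_\alpha'=\partial_z\mathsf T+\mathcal E_\alpha'/\mathsf B_1\ge C_0$. ∎

### Proof of Proposition 4.1

**Step 1: the shape of $\mathcal H$.** Lemma 4.2(a) gives, on $\mathcal H$,
$$|B-B^0(z)|\le C\sqrt\eta\,s^2,\qquad|u-U|^2\le2\eta s^3 .$$
For small $\eta$ and large $\kappa$, the point $B$ stays a fixed distance from $\partial Q$. At effective sites, $b_k\ge B_{j(k)}/m_{j(k)}-\Delta\ge c_0$.

For $j>r$ and $z\neq 0$ we have $c\le B^0_j(z)/z\le C$. For $z\le z_0$ this holds because $B_j^0(0)=0$ and $B_j^0$ is $C^1$-close to $\bar B_j$. For $z\ge z_0$, uniform closeness suffices.

Since $s\le B_j\le B_j^0(z)+s/2$ for $j>r$, we get $z\ge cs$. If the minimum $s$ is attained at an effective site, then $s\ge c_0$. If it is attained at an ineffective site $j$, then $s\ge B_j^0(z)-s/2$. In both cases $z\le Cs$. Using $U(B^*,0)=0$, we conclude that
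$$cs\le z\le Cs,\qquad|B-B^*|+\max_k|w_k-p_{j(k)}|\le Cs.\tag{6}$$

**Step 2: the perturbation.** Write $|\xi|_\Lambda^2=|\xi_b|^2+\Lambda^2|\xi_w|^2$, and put
$$G=|\nabla E_0|_\Lambda,\qquad\Pi=|\nabla(\tilde E-E_0)|_\Lambda .$$
By (6) and Taylor's theorem, $|\nabla(E_\alpha-E_0)|\le C\alpha s^5$ and $|\nabla(\tilde E-E_\alpha)|\le C\beta s^7$. Since $\mathcal E_\alpha'\ge6\alpha z^5$, Lemma 4.2(b) gives
$$\Pi\le C\Lambda(\alpha+\beta)s^5,\qquad|\nabla\tilde E|\ge c\alpha s^6-C\beta s^7 .\tag{7}$$
Thus, if $\beta/\alpha$ is small, $\tilde E$ has no critical point in $\overline{\mathcal H}$ with $s>0$.

Consider a point of $\mathcal H$ with $E_0\ge\eta s^4/2$. If $z\le z_0$, then $\mathcal E_0(z)=0$. If $z>z_0$, then $s\ge c$ and $\mathcal E_0\le C/\kappa$. For large $\kappa$, both cases give $\mathcal E_0\le E_0/2$. By Lemma 4.2(b) and (7), at such a point
$$G\ge c\sqrt\eta\,s^3\ge32\eta s^3,\qquad\Pi\le G/4,\tag{8}$$
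provided $\eta$ is small and $\alpha,\beta$ are small depending on $\eta$ and $\Lambda$.

**Step 3: one Euler step.** Fix all these parameters. Let $C'$ denote constants that may depend on them but not on the step size $\gamma$. A superscript $+$ denotes the value after one step from $\mathcal H$.

The gradient of $E_0$ vanishes where $B=B^*$ and $w_k=p_{j(k)}$ for all $k$. Indeed, there $g=g^*$, and (3) gives $T_0(0)=T_0'(0)=0$. By (6) and (7), the step has length at most $C'\gamma s$. In particular $s^+\ge(1-C'\gamma)s>0$.

For small $\beta$, Lemma 4.2(c) holds for $\tilde E$ with $1/2$ in place of $1$. So for small $\gamma$ the step crosses none of the faces listed there. The constraints $z\ge-z_1$ and $B\in Q$ hold on $\mathcal H$ with a fixed margin. Hence the new point lies in $\mathcal D$.

For small $\gamma$, Taylor's theorem gives
$$E_0^+\le E_0-\gamma G^2+\gamma G\Pi+C'\gamma^2(G^2+\Pi^2)\le E_0-\tfrac\gamma2G^2+2\gamma\Pi^2 .$$
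If $E_0\le\eta s^4/2$, then $E_0^+\le\eta s^4/2+C'\gamma s^{10}\le\eta(s^+)^4$. Otherwise (8) applies and $|s^+-s|\le2\gamma G$, so
$$E_0^+\le\eta s^4-\tfrac\gamma4G^2\le\eta s^4-8\gamma\eta s^3G\le\eta(s^+)^4 .$$
Thus every condition defining $\mathcal H$ is preserved, except possibly the bound on $\Delta$.

**Step 4: the bound on $\Delta$.** Let $k\ne k'$ share a site $j$, so that $2\le j\le r$. At the current parameter, there is one function $F$ on $D_j$ such that
$$\partial_{b_k}\tilde E=F(w_k),\qquad\nabla_{w_k}\tilde E=b_k\nabla F(w_k),$$
and likewise for $k'$. Its Hessian is $\kappa I+O(1)\succeq I$. Therefore
$$|F(w_k)-F(w_{k'})|\le\tfrac12\max\big(|\nabla F(w_k)|^2,|\nabla F(w_{k'})|^2\big)\le\frac{|\nabla\tilde E|_\Lambda^2}{2c_0^2\Lambda^2}.$$
For small $\gamma$, each step lowers $\tilde E$ by at least $\frac\gamma2|\nabla\tilde E|_\Lambda^2$. Summing over steps,
$$\text{total variation of }b_k-b_{k'}\ \le\ \frac{\text{total decrease of }\tilde E}{c_0^2\Lambda^2}.\tag{9}$$
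Since $|\tilde E|\le C$ on $\mathcal D$, this is less than $c_0/2$ for large $\Lambda$. By induction, Euler trajectories from $\mathcal H'$ stay in $\mathcal H$. Letting $\gamma\to0$ shows that the flow stays in the compact set $\overline{\mathcal H}$, and (9) holds for it too.

**Step 5: convergence.** For both dynamics, the decrease of $\tilde E$ implies that every limit point is critical. By Step 2, $s\to0$. By (6), $w_k\to p_{j(k)}$ and $B\to B^*$. By (9), the differences within each site converge. Hence every $b_k$ converges. ∎

### Proof of Proposition 4.2

Put $g^\circ=\bar g(z_0)$ and $b_k^\circ=\bar B_{j(k)}(z_0)/m_{j(k)}>0$. In this proof $\phi_j$ and $\phi_1'$ are evaluated at $z_0$. When all $w_k\in W_k$, equations (2) and (4) give
$$\partial_{b_k}E_0=\Big\langle\sum_jB_j\phi_j-g^\circ,\ \phi_{j(k)}\Big\rangle+O(1/\kappa).$$
On the face $z=z_0$ they also give
$$v\cdot f_1=\Big\langle\sum_jB_j\phi_j-g^\circ,\ \phi_1'\Big\rangle+O(1/\kappa).$$
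At $b=0$ we have $\partial_{b_k}E_0=-h_0^*(w_k)$ and $f_k=-\nabla h_0^*(w_k)$. So (a) follows from Lemmas 4.1(d) and 4.2(c).

For (b), fix $t_0$. By Lemma 4.1(d), the equation for $b$ without its error term has the solution $(1-e^{-\lambda t})b^\circ$. As long as $t\le t_0$ and the trajectory stays in $\mathcal D$ with $w_k\in W_k$, Gronwall's inequality gives
$$b=(1-e^{-\lambda t})b^\circ+O_{t_0}(1/\kappa),\qquad\dot b=\lambda e^{-\lambda t}b^\circ+O_{t_0}(1/\kappa).$$

For large $\kappa$, every $b_k$ is increasing and $B$ stays in the interior of $Q$. On the face $z=z_0$,
$$v\cdot f_1=-e^{-\lambda t}\langle g^\circ,\phi_1'\rangle+O_{t_0}(1/\kappa)<0 .$$
Together with Lemma 4.2(c), this keeps each $w_k$ in the interior of $W_k$ for $0<t\le t_0$.

At time $t_0\geq1$ we have $s\ge c$ and $\Delta=O_{t_0}(1/\kappa)$. By (3), also $E_0=O(e^{-\lambda t_0})+O_{t_0}(1/\kappa)$. Choosing $t_0$ and then $\kappa$ large makes all the inequalities defining $\mathcal H'$ strict. ∎

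### Proof of Proposition 4.3

We first build a function $H$, independent of $\Lambda$, for the non-interacting dynamics
$$\dot a=H(w),\qquad\dot w=a\nabla H(w).\tag{10}$$
It will have one singular point $o$, at which the interaction will choose the route.

**Step 1: exit directions.** Fix $o\in\{w^1>9\rho\}$ outside the wells, and put
$$\mathcal F(q)=-\langle\phi(q),\nabla\phi(o)\rangle\in\mathbb R^d .$$
For $\xi\ne0$, the analytic function $\xi\cdot\mathcal F$ is not identically zero, since its derivative at $o$ in direction $\xi$ is $-\|\partial_\xi\phi(o)\|^2\neq0$. Hence the values of $\mathcal F$ on a ball never lie in finitely many lines.

We can therefore choose distinct points $q_0,\dots,q_m$ in a small ball of $\{w^1>9\rho\}$, away from $o$ and the wells, for which the directions
$$\omega_k=\mathcal F(q_{k-1})/|\mathcal F(q_{k-1})|\qquad(1\le k\le m)$$
are distinct and make angles less than $\pi/4$ with one unit vector $\omega$.

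**Step 2: routes.** Choose smooth embedded arcs as follows.

- The arc $A_0$ starts at $8\rho e_1$, follows the axis into $\{w^1>9\rho\}$, and stays in that half-space. It ends at $o$ along a segment with direction $\omega$.
- For $k\ge1$, the arc $A_k$ lies in $\{w^1>9\rho\}$. It leaves $o$ along a segment with direction $\omega_k$ and passes through $q_k$. Its last piece is a gradient line of $h_0^*$ that arrives transversally at a point of $\partial W_k\cap\partial D_{j(k)}$.

Since $d\ge3$ and the wells are disjoint convex bodies, we can make the arcs meet each other only at $o$, and meet the wells only at those endpoints.

Any function with positive derivative along an arc extends to a neighborhood so that the arc is a gradient line. Locally, compose it with the nearest-point projection. The requirement only prescribes the value and gradient on the arc, so it is preserved by partitions of unity. We thus obtain functions $H_k$ on disjoint bounded neighborhoods $V_k$ of $A_k\setminus\{o\}$, with $A_k$ as a gradient line and with these properties.

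- Near $o$, each $V_k$ is a narrow open cone. Also $V_0\subset\{w^1>7\rho\}$, and the other $V_k$ lie in $\{w^1>9\rho\}$.
- $H_0=w^1$ on $V_0\cap\{w^1<9\rho\}$, and $H_0=\text{const}-|w-o|$ near $o$.
- For $k\ge1$, $H_k=|w-o|$ near $o$, $H_k(q_k)=1$, and $H_k=M_*h_0^*>3$ near the endpoint, where $M_*$ is a large constant.

Let $\mathcal W$ be a small neighborhood of the wells that misses $V_0$ and meets the other $V_k$ only where $H_k=M_*h_0^*>3$.

For $k=m,m-1,\dots,1$, choose a closed circular cone $\Gamma_k$ about $\omega_k$, of half-angle less than $\pi/12$, and a number $\delta_k\in(0,1/2)$. Let $\Gamma_k'$ be the cone with half the angle. By continuity, $\Gamma_k$ and $\delta_k$ can be taken so small that the following hold.

- Every gradient line of $H_k$ leaving $o$ in a direction of $\Gamma_k$ stays in $V_k$ until it enters $W_k$.
- If $k<m$, every point $q$ on these lines with $|H_k(q)-1|\le\delta_k$ has $\mathcal F(q)\in\operatorname{int}\Gamma_{k+1}'$.

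A neuron on one of these lines with $|H_k-1|\le\delta_k$ is called *parked*.

**Step 3: collecting the neurons.** Write $w=(w^1,w^\perp)$ and let $Z=\{-\rho<w^1<8\rho,\ |w^\perp|<\rho\}$. Put $\xi=7\rho-w^1$ and $\varrho=(\xi^2+|w^\perp|^2)^{1/2}$. Extend $H_0$ to $Z$ by
$$H_0=w^1-\psi(w^1)(\varrho-\xi).$$
Here $\psi$ is smooth and vanishes outside $[\rho,7\rho-\delta]$. It rises to $1$ on $[\rho,3\rho]$ with $\psi'\le1/\rho$, equals $1$ up to $7\rho-2\delta$, and then decreases. We have
$$\partial_1H_0=1-\psi+\psi\,\xi/\varrho-\psi'(\varrho-\xi)>0,$$
because $\xi/\varrho\ge4/\sqrt{17}$ and $\varrho-\xi\le\rho/8$ wherever $\psi'>0$.

Along gradient lines, $|w^\perp|$ does not increase. Where $\psi=1$, the lines point straight at $7\rho e_1$. So all lines starting in $Z\cap\{w^1<\rho\}$ reach $w^1=8\rho$ with $|w^\perp|\le\delta$. For small $\delta$, they then follow $A_0$ and arrive at $o$ along rays within angle $\pi/8$ of it.

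Put $H=L+H_0$ on $Z\cup V_0$, with $L$ large, and let $H_o$ be its limit at $o$. In $\{w^1<\rho\}$, (10) conserves $w^\perp$ and $a^2-(L+w^1)^2$. Hence $w^1$ drops by only $O(1/L)$ before $a$ becomes positive. For large $L$, every neuron of every point of $\mathcal K_0$ stays in $\Omega_\sigma$ and reaches $o$ in bounded time. Its weight on arrival lies in a fixed compact subset of $(0,\infty)$.

The arrival time is a smooth function of the initial $(a,w)$, since near $o$ the pair $(a,|w-o|)$ solves an affine system with $\frac d{dt}|w-o|=-a<0$. Its derivative along the flow is $-1$, so it has no critical points. Simultaneous arrivals therefore occur only on a null set.

Choose a compact $\mathcal K\subset\mathcal K_0$ with $\mu(\mathcal K_0\setminus\mathcal K)\le\varepsilon$ on which the arrival times differ pairwise by at least $4\vartheta$, for some $\vartheta\in(0,1)$. Number the neurons by their arrival times $t_1<\dots<t_m$, and let $t_*$ be a uniform upper bound for $t_m$.

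**Step 4: heights.** For $k\ge1$, put $H=\psi_k\circ H_k$ on $V_k$. Here $\psi_k$ is smooth, $\psi_k'>0$, $\psi_k(t)=H_o+t$ near $0$, and $\psi_k(t)=Mt$ for $t\ge3$. Put $H=MM_*h_0^*$ on $\mathcal W$. This changes the speed along gradient lines but not the lines themselves.

An *ideal motion* is a motion from $\mathcal K$ in which every neuron obeys (10), and neuron $k$ leaves $o$ at time $t_k$ in some direction of $\Gamma_k$.

Given large numbers $M_k$ and $M>2\max_kM_k$, choose $\psi_k$ with three further properties.

- It lies between $M_k$ and $2M_k$ on $[1-\delta_k,1+\delta_k]$.
- On $[0,1-\delta_k]$ its slope is at least $1$. Outside a short initial interval, the slope is so large that neuron $k$ is parked by time $t_k+\vartheta$.
- Its slope on $[1,1+\delta_k]$ is so small that neuron $k$ stays parked until time $t_*+1$.

Up to time $t_*+1$, and with $C$ independent of the $M_k$, we then have
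$$|a_k|\le C\ \ (t\le t_k),\qquad|a_k|\le CM_k,\qquad a_k\ge\vartheta M_k\ \ (t\ge t_k+2\vartheta).$$

Choose successively $1\ll M_0\ll M_1\ll\dots\ll M_m$. At time $t_k$, consider the vector
$$M_0\omega_1+\sum_ia_i\mathcal F(w_i).\tag{11}$$
For $k=1$ it is dominated by $M_0\omega_1$. For $k\ge2$ it is dominated by the term of the parked neuron $k-1$. In both cases it lies in a fixed compact subset of $\operatorname{int}\Gamma_k'$.

All slopes are positive, so every neuron eventually reaches its well. By compactness and Proposition 4.2(a), there is a time $t^*$ at which every ideal motion has $w_k\in\operatorname{int}W_k$ and $a_k$ in a fixed compact subset of $(0,\infty)$.

**Step 5: the gate.** Put $N=\Lambda/(MM_*)$. Near $o$ use coordinates centered at $o$, and now write $\xi=\omega\cdot w$ and $w^\perp=w-\xi\omega$. On the cones near $o$ we have $H=H_o+\operatorname{sgn}(\xi)|w|$.

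Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. In a small fixed ball about $o$, replace $H$ by
$$H^N=\begin{cases}H_o-\zeta(-N^3\xi)\,|w|,&\xi\le0,\\ H_o+\zeta(N^2|w|)\,|w|,&\xi>0.\end{cases}$$
Remove the set $\{\xi=0,\ |w|\ge N^{-2}/2\}$ from this ball, and put $H^N=H$ on the rest of the domain. Then $H^N$ is smooth for large $N$.

Let $\ell$ be a fixed smooth function supported near $o$, with $\nabla\ell(o)=M_0\omega_1$. Define $h=NH^N+\ell$, and intersect its domain with $\Omega_\sigma$. This potential is admissible and satisfies (a). In the time variable $Nt$, and while the weights are bounded, the gradient flow of $\mathcal L_h$ is
$$\dot a_k=H^N(w_k)+O(1/N),\qquad\dot w_k=a_k\big(\nabla H^N(w_k)+F(w_k)/N\big),$$
where $F(w)=\nabla\ell(w)-\sum_ia_i\langle\phi(w_i),\nabla\phi(w)\rangle$.

We claim that every sequence of these trajectories, with $N\to\infty$ and initial points in $\mathcal K$, has a subsequence converging uniformly on $[0,t^*]$ to an ideal motion. Away from $o$, this is continuous dependence for ordinary differential equations. It remains to treat the arrivals, which we do in order.

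In a short time window about $t_k$, the other neurons are away from $o$ and converge to their ideal motions. The weight $a_k$ stays near its ideal arrival value, because $\dot a_k$ is bounded. So by (11), while $w=w_k$ is near $o$, the vector $F=F(w)$ lies in $\Gamma_k'$, has norm bounded above and below independently of $N$, and satisfies $\omega\cdot F\ge|F|/2$. The passage has three stages.

1. While $\xi\le-N^{-3}$, we have $\frac d{dt}|w|=-a_k(1+O(1/N))$, and $w/|w|$ turns at rate $O(1/(N|w|))$. The total turn is $O(N^{-1}\log N)$. So the neuron reaches $\xi=-N^{-3}$ at time $t_k+o(1)$, with $|w^\perp|\le N^{-3}$.

2. While $-N^{-3}\le\xi\le0$, we have $\partial_\xi H^N\ge0$ and $w^\perp\cdot\nabla H^N\le0$. Thus $\dot\xi\ge a_k|F|/(2N)$ and $\frac d{dt}|w^\perp|\le2\dot\xi$. The neuron crosses $\xi=0$ with $|w|\le3N^{-3}$.

3. Until $|w|=N^{-2}/2$, its velocity is $a_kF/N\in\Gamma_k'$. It reaches that radius within distance $3N^{-3}$ of $\Gamma_k'$, hence inside $\Gamma_k$. Afterwards its velocity is a nonnegative multiple of $w$ plus a vector of $\Gamma_k'$. By variation of constants, it stays in the convex cone $\Gamma_k$.

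In stages 2 and 3, $N\dot\xi$ is bounded below, so the radius $N^{-2}$ is reached in time $O(1/N)$. From then on the radial speed is $a_k(1+O(1/N))$. In the limit, neuron $k$ leaves $o$ at time $t_k$ along a ray of $\Gamma_k$. This proves the claim.

Consequently, for large $N$, every trajectory from $\mathcal K$ has $w_k\in W_k$ at time $t^*/N$, with $a_k$ positive and bounded independently of $N$. This gives (b) for large $\Lambda$. ∎

### Proof of Theorem 5.1

In case (iii), both training dynamics commute with the maps $(a_k,w_k)\mapsto(-a_k,-w_k)$. These maps preserve the output function and the branches. We may therefore fold $\mu$ and assume that $w_k^1>0$ almost surely. In all cases, we can then choose $\rho$ and $\mathcal K_0$ as in Proposition 4.3 with $\mu(\mathcal K_0)\ge1-\varepsilon/2$.

Take the sites from Lemma 4.1. Choose $\eta$ and $\kappa$ as in Propositions 4.1 and 4.2. Apply Proposition 4.3 with $\varepsilon/2$, and fix a large $\Lambda$. By Propositions 4.3 and 4.2, the flow of $\mathcal L_h$ carries $\mathcal K$, in a common finite time, into the interior of $\mathcal H'$, up to permutation and the scaling $a=\Lambda b$.

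Let $S\subset\Omega$ be a compact neighborhood of the wells and of all input weights visited during this time. Add $\Lambda(h_\alpha^*-h_0^*)$ to $h$, multiplied by a fixed cutoff equal to $1$ near $D_1$. The resulting potential $h_\alpha$ is admissible, equals $\Lambda h_\alpha^*$ near the wells, and tends to $h$ in $C^1(S)$ as $\alpha\to0$. Apply Lemma 3.1 to $h_\alpha$, $S$ and the sites.

For small $\alpha$ and $\beta$, continuous dependence shows that the gradient flow of $R/(2n)$ also carries $\mathcal K$ into the interior of $\mathcal H'$. So does gradient descent with small steps. In the coordinates $(b,w)$, the function $R/(2n\Lambda^2)$ is a $\beta$-approximation $\tilde E$ plus a constant. Proposition 4.1 gives convergence.

The limit has $m_j$ neurons of positive weight at each $p_j$ with $j\le r$, and $l$ neurons of zero weight. It represents $g_r(\theta',\cdot)$, where $\theta'=(\Lambda B_j^*,p_j)_{j\le r}$.

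At the limit, $\tilde E=0$. Move one ineffective neuron to $p_j+u$ and give it weight $b$. Then
$$\tilde E=b\big(\tfrac\kappa2|u|^2+O(|u|^8)\big)+O(b^2),$$
which takes both signs arbitrarily near $(b,u)=(0,0)$. So the limit is a saddle, and in particular its loss is positive. The features $\phi(p_j)$ are independent, so the limit lies in $\mathcal C_P^{r,l}$. This proves (b).

For (a), embed a neighborhood of $\theta'$ in $\mathcal D$ by splitting each effective neuron equally and giving the ineffective neurons zero weight. There,
$$|B-B^0(z)|\ge|B^0_{r+1}(z)|\ge c|z| .$$
Lemma 4.2(a) and $U(B^*,0)=0$ then give
$$E_0\ge c\Big(z^2+|B-B^*|^2+\sum_{j(k)\le r}|u_k|^2\Big).$$
So $E_0$ restricts to a function with a nondegenerate minimum at $\theta'$. The restrictions of $\tilde E$ and $E_0$ have the same $2$-jet there, which proves (a). ∎

### Proof of Theorem 5.2

Assign the $m'-m$ new neurons to site $2$. Keep the samples and the parameters $\kappa,\Lambda,\alpha,\beta$.

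The functions $U$, $\hat E$ and $T_\alpha$ involve only the site totals. The conditions on $\kappa$, $\alpha$ and $\beta$ used for Lemma 4.2, for the shape of $B^0(z)$, for inward pointing, and for the convexity of $F$ depend on the neurons only through a bound on $\sum_kb_k$. They therefore still hold. With new constants $c,C,c_0$ and a new small $\eta$, we again obtain (6), (7) and (9).

Restrict to $\mathcal H\cap\{s\le s_0\}$. For small $s_0$, (6) gives $z<z_0$, so $\mathcal E_0=0$. Since $s^5=o(s^3)$ and $s^7=o(s^6)$, estimate (8) holds wherever $E_0\geq\eta s^4/2$, and there are no critical points with $s>0$. Also $E_\alpha\ge\alpha z^6$ and $|\tilde E-E_\alpha|\le C\beta s^8$, so on this set
$$c\alpha s^6\le\tilde E\le Cs^4 .$$

Start in $\mathcal H'$ with $s\le s_1$, where $s_1$ is sufficiently small relative to $s_0$. Since $\tilde E$ decreases and a small step at most doubles $s$, the last display keeps $s$ below $s_0/2$. The total decrease of $\tilde E$ is at most $Cs_1^4$, so (9) keeps $\Delta\le c_0$. Steps 3–5 of the proof of Proposition 4.1 now apply. As in Theorem 5.1, the limit is a saddle in $\mathcal C^{r,l}$.

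Finally, take a small $z>0$, set $B=B^0(z)$ and $u=U$, and split the weight equally within each site. At this point $E_0=0$, $\Delta=0$ and $0<s<s_1$. Hence $\mathcal H'\cap\{s\le s_1\}$ has nonempty interior. ∎
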